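# Nonparametric estimation of ruin probabilities from many short records in heterogeneous Lévy risk models

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ insurers has its own Lévy surplus process, whose law is drawn independently from an unknown population. Every process is observed at $n$ equally spaced times over a period of length $T$, and ruin is monitored at the same frequency. For a horizon $t\ge 2T$, we show that the mean ruin probability can be estimated consistently, uniformly over all populations, if and only if $t=o(T\min(n,\log N))$. The same holds for the distribution of the individual ruin probabilities, in Wasserstein distance. No moment, smoothness or safety loading condition is needed. Under a bound on the expected profit and a Lipschitz condition, we also find the exponential order of the minimax risk for the mean. The ultimate ruin probability of a fixed population can be estimated consistently from records of fixed length, provided that $N$ and $n$ tend to infinity.

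*Keywords:* Ruin probability, Heterogeneous population, Prediction horizon, Minimax risk, Polynomial approximation.

## 1. Introduction

Consider an insurer whose surplus at time $s$ is

$$U_s=u+cs-X_s=u-Y_s, \tag{1.1}$$

with initial capital $u\ge0$ and premium rate $c>0$. In the pure-jump risk model $X$ is a subordinator. Here $X$ may be any real Lévy process, so a Brownian part and jumps of both signs are allowed. We write $\vartheta$ for the characteristic triplet of the net loss $Y$.

The accounts are inspected at the times in $\mathbb T=\{0,\Delta,2\Delta,\ldots\}$. For $t\in\mathbb T$ put

$$M_t=\sup\{Y_s:s\in\mathbb T,\ s\le t\},\qquad \psi_\vartheta(u,t)=\mathbb P_\vartheta(M_t>u).$$

A *record* consists of the values of $Y$ on $\mathbb T\cap[0,T]$, where $T=n\Delta$. Continuous inspection is included through the convention $\Delta=0$, $n=\infty$, $\mathbb T=[0,\infty)$. If $X$ is a subordinator, the continuous-time ruin probability up to time $t$ lies between $\psi_\vartheta(u,t)$ and $\psi_\vartheta(u-c\Delta,t)$. The data are generated as follows.

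**Assumption P** *The triplets $\vartheta_1,\ldots,\vartheta_N$ are i.i.d. with an unknown law $G$. Given these triplets, we observe $N$ independent records, one for each $\vartheta_i$.*

We want to estimate the mean ruin probability and the distribution function of the individual ruin probabilities,

$$\bar\psi(u,t)=\int\psi_\vartheta(u,t)\,G(d\vartheta),\qquad H(p)=G\{\vartheta:\psi_\vartheta(u,t)\le p\}.$$

Nonparametric inference on ruin goes back to Frees (1986), Hipp (1989) and Pitts (1994). Zhang and Yang (2013) treated the pure-jump Lévy model under high-frequency sampling and asked about more general Lévy models. Later work includes Zhang and Yang (2014), Shimizu and Zhang (2017) and, in a parametric setting, Shimizu (2021). All these results need a growing amount of data from one law. In the Lévy model this means $T\to\infty$, and the simulations of Zhang and Yang (2013) use $T$ between 100 and 200. A supervisor more often holds short records from many different companies or portfolios, as in credibility theory (Bühlmann (1967)). Albrecher et al. (2011) compute ruin probabilities for known mixing laws. Comte et al. (2015) study inference when the claim intensity is random and the claim size law is common to all records.

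The closest results concern populations with one scalar parameter per unit. In the unseen species problem of Good and Toulmin (1956), Poisson counts can be extrapolated by a logarithmic factor in time. See Orlitsky et al. (2016), Valiant and Valiant (2016), Polyanskiy and Wu (2019) and Eriksson (2026). The quantity $n\min(n,\log N)$ governs the estimation of binomial mixing laws (Tian et al. (2017), Vinayak et al. (2019)), and Fathallah (2026) treats Poisson mixing densities. In our problem each unit has an entire unknown Lévy measure. This is a real obstacle: for general events in the surplus path, no extrapolation beyond $T$ is possible (Proposition 4).

We show that ruin can nevertheless be predicted as far ahead as in the scalar problems. Throughout, $N\ge3$, $t\ge T$, and

$$\Lambda=\frac Tt\,\min(n,\log N). \tag{1.2}$$

Theorem 1 gives estimators of $\bar\psi(u,t)$ and $H$ whose risk is at most $C\Lambda^{-1/32}$ for every $G$. Theorem 3 gives the minimax lower bound $C^{-1}e^{-C\Lambda}$ for $t\ge2T$. These rates differ, but together they show that uniform consistency is possible exactly when $\Lambda\to\infty$. Under a bound on the expected profit and a Lipschitz condition on $\bar\psi$, Theorem 2 gives an upper bound that is also exponential in $\Lambda$.

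The main step is to approximate the law of the maximum of an arbitrary $L$-step random walk by a polynomial of degree $O(\sqrt L)$ in the step distribution. Our building blocks are adapted from the quantum algorithms of Brassard et al. (2002), Dürr and Høyer (1996), Hamoudi (2021) and Kothari and O'Donnell (2023). That such algorithms yield low-degree polynomials is the observation of Beals et al. (2001). We prove what we need from these works, and the estimators are ordinary functions of the data.

Section 2 constructs the estimator and Section 3 bounds its risk. Lower bounds are proved in Section 4. Section 5 deals with ultimate ruin and with exchangeable sequences, and Section 6 concludes.

## 2. The estimator

The letter $C$ denotes a positive absolute constant whose value may change. For a probability law $F$ we write $Ff=\int f\,dF$. Put

$$m=\min\bigl(n,\lceil\tfrac18\log N\rceil\bigr),\qquad b=\lfloor n/m\rfloor\Delta,\qquad \ell=\lceil t/b\rceil,$$

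with $b=T/m$ if $\Delta=0$. Since $T/(2m)\le b\le T/m$, we have

$$m\le\ell\le 3mt/T,\qquad m^2/\ell\ge\Lambda/24. \tag{2.1}$$

Cut each record into $m$ *blocks*

$$Z_j=\bigl(Y_{(j-1)b+s}-Y_{(j-1)b}\bigr)_{s\in\mathbb T\cap[0,b]},\qquad j=1,\ldots,m.$$

Given $\vartheta$, these are i.i.d. with a law $F_\vartheta$ on a path space $E$.

Let $\Phi$ be a function defined on *all* probability laws $F$ on $E$. We call it a *polynomial of degree $k$* if $\Phi(F)=\int g\,dF^{\otimes k}$ for some bounded measurable $g$. It then also has every larger degree. For a polynomial of degree $m$ define

$$\Phi^\circ(z_1,\ldots,z_m)=\frac1{m!}\sum_{\emptyset\ne I\subseteq\{1,\ldots,m\}}(-1)^{m-|I|}|I|^m\,\Phi(F_I),\qquad
\hat\Phi=\frac1N\sum_{i=1}^N\Phi^\circ\bigl(Z^{(i)}_1,\ldots,Z^{(i)}_m\bigr), \tag{2.2}$$

where $F_I$ is the empirical law of $(z_j)_{j\in I}$ and the superscript labels the record.

**Lemma 1.** *If $\Phi$ has degree $m$ and $|\Phi(F)|\le B$ for all $F$, then*

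$$\mathbb E\Bigl|\hat\Phi-\int\Phi(F_\vartheta)\,G(d\vartheta)\Bigr|\le CBe^{-\Lambda/4}.$$

*Proof.* Take $g$ symmetric. Then $|I|^m\Phi(F_I)$ is the sum of $g(z_{i_1},\ldots,z_{i_m})$ over $I^m$. Inclusion–exclusion leaves only the $m!$ permutations, so $\Phi^\circ=g$ and $\hat\Phi$ is unbiased. Moreover,

$$|\Phi^\circ|\le 2^mm^mB/m!\le(2e)^mB\le 2eN^{1/4}B.$$

The standard deviation of $\hat\Phi$ is therefore at most $2eBN^{-1/4}$, and $\Lambda\le\log N$. □

It remains to find polynomials that approximate ruin probabilities. A *virtual experiment of degree $k$* is a family of probability measures, indexed by all laws $F$ on $E$, of the form

$$Q_F(\cdot)=\int K(z_1,\ldots,z_k;\cdot)\,F(dz_1)\cdots F(dz_k),$$

where $K$ is a *signed* kernel of uniformly bounded total variation. A random variable with law $Q_F$ is called the output. The probability of any event concerning the output is a polynomial of degree $k$ with values in $[0,1]$.

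Drawing one block from $F$ has degree 1, and independent randomization has degree 0. Experiments can be run in succession, with parameters that depend measurably on earlier outputs. The degrees then add, as one sees by multiplying the kernels on disjoint sets of coordinates. Since each $Q_F$ is a probability measure, we may analyze the result as an ordinary randomized algorithm. We use two basic experiments. In both, the total variation of the kernel is bounded in terms of $k$ alone.

**Search.** For $p=\sin^2\alpha$ let

$$\varphi_k(p)=\frac{\sin^2k\alpha}{k^2\sin^2\alpha}=1-\frac2{k^2}\sum_{i,j=1}^k\sin^2\bigl((i-j)\alpha\bigr).$$

This is a polynomial in $p$ of degree $k-1$, with $\varphi_k(0)=1$. Using $|\sin j\alpha|\le|j\sin\alpha|$, we get

$$0\le\varphi_k(p)\le\min\Bigl(1,\frac1{k^2p}\Bigr),\qquad 1-\varphi_k(p)\le k^2p. \tag{2.3}$$

For a measurable set $A\subseteq E$ with $p=F(A)$, a *search in $A$* of degree $k$ is

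$$Q_F=\frac{1-\varphi_k(p)}p\,F(\cdot\cap A)+\varphi_k(p)\,\delta_{\rm fail}.$$

The fraction is a polynomial in $p$, so this is a virtual experiment. It fails with probability $\varphi_k(p)$ and otherwise returns a block with law $F(\cdot\mid A)$.

**Phase measurement.** Let $\zeta$ be a measurable function of modulus one on $E\times[0,1]$. Write $\langle\cdot\rangle$ for integration against $F\otimes{\rm Leb}$. The operator

$$\mathcal Ug=2\langle\zeta g\rangle-\zeta g \tag{2.4}$$

is a multiplication followed by a reflection, so it is unitary on $L_2(F\otimes{\rm Leb})$. Let $\rho$ be its spectral measure at the constant function 1. Thus $\rho$ is the probability law on $(-\pi,\pi]$ with $\int e^{ij\alpha}\rho(d\alpha)=\langle\mathcal U^j1\rangle$. For $j\ge0$, this coefficient is a linear combination of products of at most $j$ moments of $\zeta$, so it has degree $j$ in $F$.

Let

$$K_k(\xi)=\frac1{2\pi}\sum_{|j|<k}\Bigl(1-\frac{|j|}k\Bigr)e^{ij\xi}$$

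be the Fejér density on $(-\pi,\pi]$. Then $\rho*K_k$ is a virtual experiment of degree $k$. Its output is $\alpha+\xi$ modulo $2\pi$, where $\alpha\sim\rho$ and $\xi\sim K_k$ are independent. Since $K_k(\xi)\le\pi/(2k\xi^2)$,

$$\mathbb P(|\xi|>x)\le\frac{\pi}{kx}. \tag{2.5}$$

In the proof of Theorem 1 these two experiments are combined into one of degree $m$, whose output $\tilde p\in[0,1]$ is close to $\psi_\vartheta(u,t)$. With $\Phi_p(F)=Q_F(\tilde p\le p)$, our estimators are

$$\hat H(p)=\hat\Phi_p,\qquad \hat\psi(u,t)=\int_0^1\bigl(1-\hat H(p)\bigr)\,dp. \tag{2.6}$$

## 3. Risk bounds

We write $d_K$ for the Kolmogorov distance. Whenever a step of an experiment is undefined, the experiment outputs 0. The following lemma is proved in Appendix A.

**Lemma 2.** *Let $r\ge1$, $0<\epsilon<1$, and let $f:E\to\mathbb R$ be measurable. For each task below there is a virtual experiment of degree at most $Cr\epsilon^{-2}$ that succeeds with probability at least $1-\epsilon$ whenever the stated condition holds.*

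*(a) If $0\le f\le1$, output $v\in[0,1]$ with $|v-\sqrt{Ff}|\le1/r$.*

*(b) If $Ff^2\le1$, output $v\in[-1,1]$ with $|v-Ff|\le1/r$.*

*(c) If $f\ge0$, output $a\ge0$ with $F(f>a)\le r^{-2}$ and $F(f\ge a)\ge\epsilon^5/(C_0r^2)$, where $C_0\ge1$ is an absolute constant.*

We first simulate a sum. The splitting into a few large terms and a Gaussian remainder follows Kolmogorov (1956).

**Proposition 1.** *Let $S:E\to\mathbb R$ be measurable, $L\ge1$ an integer and $0<\epsilon<1$. There is a virtual experiment of degree at most $C\epsilon^{-13}\sqrt L$ whose output is, for every $F$, within Kolmogorov distance $\epsilon$ of $S(Z_1)+\cdots+S(Z_L)$, where the $Z_j$ are i.i.d. with law $F$.*

*Proof.* It suffices to obtain the distance $C\epsilon$ for $\epsilon\le1/2$. If $L\le C_0\epsilon^{-14}$, draw the $L$ blocks directly. So let $L>C_0\epsilon^{-14}$. The assertions in Steps 1–3 hold jointly with probability at least $1-C\epsilon$, and we condition on outputs for which they hold.

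*Step 1: centering.* Draw one block $z_0$ and put $x=S-S(z_0)$. Then

$$F(x\le0)\ge\epsilon,\qquad F(x\ge0)\ge\epsilon. \tag{3.1}$$

We simulate the sum $\Sigma$ of $L$ independent copies of $x$, and add $LS(z_0)$ at the end.

*Step 2: truncation.* Apply Lemma 2(c) to $|x|$ with $r^2=\epsilon^{11}L/C_0$. This gives $a$ such that

$$p:=F(|x|>a)\le C_0\epsilon^{-11}/L\le\epsilon^3,\qquad F(|x|\ge a)\ge\epsilon^{-6}/L.$$

Define $d\ge 0$ by $d^2=F\min(x^2,a^2)$. The second bound yields

$$a\le\epsilon^3d\sqrt L. \tag{3.2}$$

Let $\mu$ and $\sigma^2$ be the mean and variance of $x$ given $|x|\le a$. Both $|\mu|$ and $\sigma$ are at most $2d$.

*Step 3: estimation.* From now on take $r=C\epsilon^{-7}\sqrt L$ with $C$ large. Applying Lemma 2(a) to $\mathbf 1_{\{|x|>a\}}$ and squaring the output gives $\hat p$ with

$$|\hat p-p|\le2\sqrt p/r+r^{-2}\le\epsilon/L.$$

If $a=0$, put $\hat\mu=\hat\sigma=0$, which are the exact values. Otherwise make three more estimates.

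First, Lemma 2(a) for $\min(x^2/a^2,1)$ gives $\hat d$ with $|\hat d-d|\le a/r\le d/2$.

Second, apply Lemma 2(b) to $x\mathbf 1_{\{|x|\le a\}}/(2\hat d)$, whose second moment is at most 1. This determines $(1-p)\mu$ to within $3d/r$. Dividing by $1-\hat p$ and projecting onto $[-a,a]$ gives $\hat\mu$.

Third, Lemma 2(a) for $(x-\hat\mu)^2\mathbf 1_{\{|x|\le a\}}/(4a^2)$ gives $\hat\sigma$ within $2a/r$ of $\{(1-p)(\sigma^2+(\hat\mu-\mu)^2)\}^{1/2}$.

By (3.2), $p\le\epsilon^3$ and $L\ge\epsilon^{-14}$, we obtain

$$|\hat\mu-\mu|\le C\epsilon^3d/\sqrt L,\qquad|\hat\sigma-\sigma|\le C\epsilon^3d. \tag{3.3}$$

*Step 4: simulation.* Run $B_0=\lceil C_0\epsilon^{-12}\rceil$ searches in $\{|x|>a\}$, each of degree $k=\lceil\sqrt{L/\epsilon}\,\rceil$. Independently, draw $\hat B\sim{\rm Bin}(L,\hat p)$ and a standard normal variable $\gamma$. Let $\hat\Sigma$ be the sum of the values of $x$ returned by the first $\hat B$ searches, plus

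$$(L-\hat B)\hat\mu+\hat\sigma\sqrt{L-\hat B}\,\gamma.$$

The four steps have total degree at most $C\epsilon^{-13}\sqrt L$.

*Step 5: comparison.* The true sum $\Sigma$ has $B\sim{\rm Bin}(L,p)$ terms of modulus larger than $a$. Couple $B$ and $\hat B$ so that they differ with probability at most $L|\hat p-p|\le\epsilon$. Markov's inequality gives $\mathbb P(B>B_0)\le\epsilon$. By (2.3), the probability that one of the first $B$ searches fails is at most $Lp\varphi_k(p)\le L/k^2\le\epsilon$. Outside these events, the large terms of $\Sigma$ and $\hat\Sigma$ can be taken equal. This finishes the proof if $a=0$.

Let $a>0$. By (B.2), given $B$, the sum of the other $L-B$ terms can be coupled with $(L-B)\mu+\sigma\sqrt{L-B}\,\gamma$ at mean distance at most $Ca$. By (3.2), (3.3) and Markov's inequality,

$$\mathbb P(|\hat\Sigma-\Sigma|>\lambda)\le C\epsilon,\qquad\lambda=\epsilon^2d\sqrt L\ge a.$$

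If $x'$ is an independent copy of $x$, then (3.1) implies $\mathbb E\min((x-x')^2,a^2)\ge\epsilon d^2$. Hence (B.1) gives

$$\sup_y\mathbb P(y\le\Sigma\le y+\lambda)\le\frac{C\lambda}{d\sqrt{\epsilon L}}\le C\epsilon.$$

The last two displays show that $d_K(\hat\Sigma,\Sigma)\le C\epsilon$. □

To pass from sums to maxima we use stick-breaking, as González Cázares et al. (2022) do for Monte Carlo simulation.

**Proposition 2.** *For $0<\epsilon<1$ there is a virtual experiment of degree at most $C\epsilon^{-14}\sqrt\ell$ whose output under $F_\vartheta$ is within Kolmogorov distance $\epsilon$ of $M_t$, for every $\vartheta$. If $\Delta>0$, this holds for every random walk on the time set $\mathbb T$, whether or not its steps are infinitely divisible.*

*Proof.* Put $t_0=t$. As long as $t_{j-1}>b$, draw $s_j$ uniformly from $\mathbb T\cap(0,t_{j-1}]$ and put $t_j=t_{j-1}-s_j$. Let $\kappa$ be the first index with $t_\kappa\le b$. Given the past, $t_j/t_{j-1}$ is stochastically no larger than a uniform variable on $[0,1]$. Therefore $\kappa<\infty$ almost surely, and

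$$\mathbb E\bigl[\sqrt{t_{j-1}}\,;\ j\le\kappa\bigr]\le(2/3)^{j-1}\sqrt t. \tag{3.4}$$

Iterating (B.3) gives

$$M_t\overset d=\sum_{j=1}^\kappa\xi_j^++M',$$

where, given the lengths, the variables are independent, $\xi_j$ has the law of $Y_{s_j}$, and $M'$ has the law of $M_{t_\kappa}$.

The variable $M'$ can be read from one block. The variable $\xi_j$ is a sum of $\lfloor s_j/b\rfloor$ full block increments and a partial increment from one more block. Simulate the full increments by Proposition 1 with accuracy $\epsilon/j^2$. The Kolmogorov distance does not increase under $x\mapsto x^+$ and is subadditive under convolution. The total error is thus at most $2\epsilon$.

Since $t_{j-1}>b$ for $j\le\kappa$, the degree required for given lengths is at most

$$1+C\epsilon^{-13}\sum_{j\le\kappa}j^{26}\sqrt{t_{j-1}/b}.$$

By (3.4), its mean is at most $C\epsilon^{-13}\sqrt\ell$. Draw all the lengths first, and output 0 if the required degree exceeds $\epsilon^{-1}$ times this bound. That happens with probability at most $\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ proves the claim. □

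**Theorem 1.** *Under Assumption P, the experiment in (2.6) can be chosen so that, for every $G$,*

$$\mathbb E|\hat\psi(u,t)-\bar\psi(u,t)|\le\mathbb E\int_0^1|\hat H(p)-H(p)|\,dp\le C\Lambda^{-1/32}.$$

*Proof.* Run the experiment of Proposition 2 independently $\lceil\epsilon^{-2}\rceil$ times, and let $\tilde p$ be the proportion of outputs that exceed $u$. The degree is at most $C_1\epsilon^{-16}\sqrt\ell$ for an absolute constant $C_1$. Choose $\epsilon$ so that this bound equals $m$. Then $\epsilon\le C\Lambda^{-1/32}$ by (2.1). If $\epsilon\ge1$, take $\tilde p=0$ instead. In both cases, for every $\vartheta$,

$$\int_0^1\bigl|\Phi_p(F_\vartheta)-\mathbf 1_{\{\psi_\vartheta(u,t)\le p\}}\bigr|\,dp=\mathbb E_{Q_{F_\vartheta}}|\tilde p-\psi_\vartheta(u,t)|\le2\epsilon.$$

Integrating against $G$ and applying Lemma 1 for each $p$ gives the second inequality. The first follows from $\bar\psi(u,t)=\int_0^1(1-H(p))\,dp$. □

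**Remark 1.** The bias is bounded for each $\vartheta$ separately. Theorem 1 therefore also holds for arbitrary fixed $\vartheta_1,\ldots,\vartheta_N$, with $G$ replaced by their empirical law. The insurers may then also have different known initial capitals.

A much faster rate is available under the following condition, in which $A\ge1$ is known and $y^-=\max(-y,0)$. The condition concerns only population averages.

**Assumption R(A)** *We have $u>0$, $\int\mathbb E_\vartheta Y_t^-\,G(d\vartheta)\le Au$, and $\bar\psi(u,t)-\bar\psi(u+h,t)\le Ah/u$ for all $h>0$.*

In the pure-jump model $Y_t^-\le ct$, so the moment bound places no restriction on the claims. The estimator now uses a different polynomial, obtained from a walk that repeats its previous block with probability $w$.

**Proposition 3.** *Let $h,R>0$, let $J$ be an integer with $1\le J\le\ell$, and put $\eta=e^{-J}\sqrt{(u+h+R)/h}$. There is a polynomial $\Phi$ of degree at most $8\sqrt{\ell J}$ such that $|\Phi(F)|\le1+\eta$ for all $F$ and, for all $\vartheta$,*

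$$\Bigl|\Phi(F_\vartheta)-\frac1h\int_u^{u+h}\psi_\vartheta(v,t)\,dv\Bigr|\le\eta+\mathbb P_\vartheta(Y_t<-R).$$

*Proof.* For $j<\ell$, let $S_j(z)$ and $S_j^*(z)$ be the final value and the supremum of the block $z$. For $j=\ell$, use the block stopped at time $t-(\ell-1)b$. On $L_2({\rm Leb}\otimes F)$ define

$$(D_jg)(x,z)=\mathbf 1_{\{S_j^*(z)\le x\}}\,g(x-S_j(z),z),\qquad(Pg)(x,z)=\int g(x,z')\,F(dz').$$

Each $D_j$ is a contraction, by translation invariance of Lebesgue measure. As $P$ is an orthogonal projection, $P_w=P+w(I-P)$ is a contraction for complex $|w|\le1$. Let $g_0(x,z)=h^{-1}\mathbf 1_{[u,u+h]}(x)$ and $g_1(x,z)=\mathbf 1_{[0,u+h+R]}(x)$, and put

$$V(w)=\langle D_1P_wD_2P_w\cdots P_wD_\ell\,g_1,\ g_0\rangle=\sum_{j=0}^{\ell-1}a_jw^j.$$

On the unit circle $|V|\le\|g_0\|\|g_1\|$, so Parseval's identity gives

$$\sum_ja_j^2\le(u+h+R)/h. \tag{3.5}$$

The coefficient $a_0=V(0)$ is a probability. It refers to a surplus that starts uniformly in $[u,u+h]$ and is driven by independent blocks. The event is that this surplus avoids ruin up to time $t$ and ends at a level not above $u+h+R$. For $F=F_\vartheta$, therefore, $1-a_0$ differs from $h^{-1}\int_u^{u+h}\psi_\vartheta(v,t)\,dv$ by at most $\mathbb P_\vartheta(Y_t<-R)$.

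Since $P_w=I+(1-w)(P-I)$, the derivative $V^{(i)}(1)$ is a linear combination of terms containing at most $i$ factors $P$. Each term is a probability involving at most $i+1$ independent blocks. Thus $V^{(i)}(1)$ has degree $i+1$ in $F$. For any real polynomial $q$ it follows that

$$\Phi(F):=1-\sum_jq(j)a_j=1-q\Bigl(w\frac d{dw}\Bigr)V(w)\Big|_{w=1}$$

has degree $1+\deg q$ in $F$.

We take a polynomial of the kind used by Borwein et al. (1999):

$$q(x)=\varphi_k(x/\ell)^{2J}\prod_{i=1}^J\Bigl(1-\frac xi\Bigr),\qquad k=\bigl\lceil3\sqrt{\ell/J}\,\bigr\rceil.$$

Its degree is at most $J+6\sqrt{\ell J}\le7\sqrt{\ell J}$. Also $q(0)=1$ and $q(1)=\cdots=q(J)=0$. For integers $J<j\le\ell$, (2.3) gives

$$|q(j)|\le\Bigl(\frac J{9j}\Bigr)^{2J}\Bigl(\frac{ej}J\Bigr)^J\le e^{-2J}\frac Jj.$$

Hence $\sum_{j=1}^\ell q(j)^2\le Je^{-4J}\le e^{-2J}$. By (3.5) and the Cauchy–Schwarz inequality, $|\Phi(F)-(1-a_0)|\le\eta$ for all $F$. Both claims follow. □

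**Theorem 2.** *Under Assumption P there is an estimator $\check\psi(u,t)$ such that, for every $G$ satisfying R(A),*

$$\mathbb E|\check\psi(u,t)-\bar\psi(u,t)|\le C\sqrt A\,e^{-\Lambda/C}.$$

*Proof.* Let $J=\lfloor m^2/(64\ell)\rfloor$ and $\delta=\sqrt Ae^{-J/2}$. By (2.1), $J\le\ell$ and $\delta\le C\sqrt Ae^{-\Lambda/C}$. If $\delta\ge1$, the estimator 0 suffices.

Otherwise $J\ge1$. Apply Proposition 3 with $h=u\delta/A$ and $R=Au/\delta$. Then $\eta\le\sqrt3\,\delta$ and $\Phi$ has degree $m$. Let $\check\psi(u,t)=\hat\Phi$. By R(A), averaging over the initial capital changes $\bar\psi(u,t)$ by at most $\delta$, and $\int\mathbb P_\vartheta(Y_t<-R)\,G(d\vartheta)\le\delta$. The bias is therefore at most $4\delta$. Lemma 1 bounds the remaining error. □

## 4. Lower bounds

The next proof uses moment matching, as in the scalar problems cited in Section 1. The claim law is chosen so that an increment reveals nothing about the parameter beyond whether it contains a claim. This is how the sampling frequency enters.

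**Theorem 3.** *Let $t\ge2T$, $u\ge0$ and $c>0$. There are two populations $G_0,G_1$ of compound Poisson risk models with premium rate $c$ such that every estimator $\tilde\psi$ satisfies*

$$\max_{G\in\{G_0,G_1\}}\mathbb E|\tilde\psi-\bar\psi(u,t)|\ge C^{-1}e^{-C\Lambda}.$$

*If $u>0$ and $c\le u/t$, both populations satisfy R(1).*

*Proof.* Suppose first that $\Delta>0$, and fix $z>2u+ct$. For $0\le\theta\le1/2$ put $\beta=(1-2\theta)/(2-2\theta)$, and let $X$ be compound Poisson with Lévy measure

$$\nu_\theta=\frac1\Delta\sum_{j\ge1}\frac{2^{-j}-\beta^j}j\,\delta_{jz}.$$

The generating function of $X_\Delta/z$ is

$$(1-\theta)\frac{1-\beta y}{1-y/2}=1-\theta+\theta\,\frac y{2-y}.$$

Thus an increment of $X$ is nonzero with probability $\theta$, and its conditional law does not depend on $\theta$. The number of nonzero increments in a record is sufficient, and has law ${\rm Bin}(n,\theta)$. Any claim up to time $t$ causes ruin from any capital in $[0,2u]$. For those capitals the survival probability is $(1-\theta)^L$, where $L=t/\Delta\ge2n$. Together with $Y_t^-\le ct$, this proves the statement about R(1).

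Put $D=\min(n,\lceil\log N\rceil)$, $\theta_0=D/(16n)$ and $\theta=\theta_0\sin^2(\alpha/2)$. Define $G_0$ and $G_1$ by giving $\alpha$ the laws

$$\pi_0=\tfrac12\delta_0+\tfrac12K_D(\alpha)\,d\alpha,\qquad\pi_1=K_{2D}(\alpha)\,d\alpha.$$

The $j$th Fourier coefficient of $\pi_0-\pi_1$ is nonnegative for all $j$. It equals 0 for $|j|\le D$ and $1/2$ for $|j|\ge2D$. In particular, the first $D$ moments of $\theta$ agree.

*The data laws are close.* The count has generating function $\sum_j\binom nj\mathbb E\theta^j\,(y-1)^j$. If $D=n$, the two laws of a record coincide. Otherwise their $L_1$ distance is at most

$$\sum_{j>D}\binom nj(2\theta_0)^j\le\sum_{j>D}(e/8)^j\le e^{-D}\le1/N.$$

In both cases, the laws of the $N$ records are within total variation distance $1/2$.

*The targets are separated.* We have $(1-\theta)^L=\mathbb Ee^{i\alpha W}$, where $W$ is a sum of $L$ independent variables that equal $1$ and $-1$ with probability $\theta_0/4$ each, and 0 otherwise. The two values of $\bar\psi(u,t)$ therefore differ by at least

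$$\tfrac12\mathbb P(|W|\ge2D)=\mathbb P(W\ge2D).$$

The variance of $W$ is $\sigma^2=Dt/(32T)\ge D/16$. Let $J=\min(2D,\lceil32D^2/\sigma^2\rceil)$, and form $J$ disjoint groups of $\lfloor L/J\rfloor$ steps. Each group sum has variance $v\ge\sigma^2/(2J)\ge1/64$, and fourth moment at most $v+3v^2\le67v^2$. By symmetry and the Paley–Zygmund inequality, it is at least $\sqrt v/2$ with probability at least $C^{-1}$.

On that event the group sum is at least $2D/J$. If $J=2D$, this holds because the sum is a positive integer. Otherwise it follows from $J\sigma^2\ge32D^2$. The unused steps have a nonnegative sum with probability at least $1/2$. As $J\le1+C\Lambda$,

$$\mathbb P(W\ge2D)\ge\tfrac12C^{-J}\ge C^{-1}e^{-C\Lambda}.$$

Le Cam's inequality (B.4) proves the theorem for $\Delta>0$.

For $\Delta=0$, take $D=\lceil\log N\rceil$ and let claims of size $z$ arrive at rate $D\sin^2(\alpha/2)/(16T)$. The claim count is sufficient. Its law and the survival probability are the limits of those above as $n\to\infty$, with $L=\lceil nt/T\rceil$. Both estimates pass to the limit. □

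Every estimator of $H$ yields one of $\bar\psi(u,t)$ as in (2.6). Theorems 1 and 3 therefore determine the order of the prediction horizon.

**Corollary 1.** *Let $N,n,T,t$ vary along any sequence with $t\ge2T$. The minimax absolute error for $\bar\psi(u,t)$ over all populations tends to zero if and only if*

$$t=o\bigl(T\min(n,\log N)\bigr).$$

*The same holds for $H$ under $L_1$ loss. Both statements remain true if only populations of pure-jump risk models are allowed.*

**Remark 2.** Suppose that $n\ge\log N$ and $t\ge2T$. By Theorems 2 and 3, the minimax risk under R(A) lies between $C^{-1}N^{-CT/t}$ and $C\sqrt A\,N^{-T/(Ct)}$. A fixed multiple of the record length can thus be predicted at a polynomial rate in $N$.

Theorem 1 does not extend to general path events.

**Proposition 4.** *Let $\Delta=0$. For every $N$ and every $t>T$ there is an event $B$, determined by the path on $[0,t]$, such that every estimator of $\int\mathbb P_\vartheta(B)\,G(d\vartheta)$ has mean absolute error at least $1/3$ for some population of compound Poisson models.*

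*Proof.* Fix a small $\epsilon>0$, and an integer $k$ with $(t/T)^k\ge N/\epsilon^2$. Choose two laws on $[1,2]$ whose moments agree up to order $k-1$ and differ at order $k$. In each of the two populations, let claims of size $j\in\{1,\ldots,d\}$ arrive at rate $\eta x_j$, where the $x_j$ are i.i.d. from the corresponding law. The $d$ claim counts are sufficient, and they are independent under each population.

Consider one count on $[0,s]$, and let $\eta\to0$. For $i<k$, the two probabilities of the value $i$ have order $\eta^i$ and differ by $O(\eta^k)$. The probabilities of the value $k$ are asymptotic to distinct multiples of $(\eta s)^k$. Larger values have total probability $O(\eta^{k+1})$. The Hellinger affinity is therefore $1-(\gamma+o(1))(\eta s)^k$, with $\gamma>0$ independent of $s$.

Take $d=\lceil1/(\epsilon\gamma(\eta t)^k)\rceil$. The affinity of the two path laws on $[0,t]$ tends to $e^{-1/\epsilon}$. The affinity of the two laws of the data tends to a limit of at least $e^{-\epsilon}$. For small $\epsilon$ and $\eta$, some event $B$ thus has probabilities differing by at least $0.9$, while the data laws are within total variation distance $0.1$. Now apply (B.4). □

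## 5. Two applications

Let $\psi_\vartheta(u)=\mathbb P_\vartheta(\inf_{s\ge0}U_s<0)$ be the ultimate ruin probability in continuous time, and put $\bar\psi(u)=\int\psi_\vartheta(u)\,G(d\vartheta)$. High-frequency sampling of many insurers can take the place of a long record.

**Corollary 2.** *Fix $T$ and $u$.*

*(a) Let $N\to\infty$ and $n\to\infty$, and put $t=T\lceil\sqrt{\min(n,\log N)}\,\rceil$. For every fixed $G$ we have $\mathbb E|\hat\psi(u,t)-\bar\psi(u)|\to0$. Moreover, $\hat H$ converges in expected $L_1$ distance to the distribution function of $\psi_\vartheta(u)$.*

*(b) For every finite $n$ there are two populations of compound Poisson models whose records have the same law and whose values of $\bar\psi(u)$ differ by more than $1/3$.*

*Proof.* (a) Here $\Lambda\to\infty$, $t\to\infty$ and $\Delta\to0$. A right-continuous path that exceeds $u$ does so throughout an interval. Hence $\psi_\vartheta(u,t)\to\psi_\vartheta(u)$ for every $\vartheta$. Apply dominated convergence and Theorem 1.

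(b) Use the populations of Theorem 3 with $D=n$, and let $z\to\infty$. For each $\theta>0$ the mean claims eventually exceed the premium, so ruin becomes certain. For $\theta=0$ ruin is impossible. Thus $\bar\psi(u)$ tends to $1/2$ under $G_0$ and to 1 under $G_1$. □

The second application is purely probabilistic. It says that $n$ terms of an infinite exchangeable sequence nearly determine the law of its running maximum after $o(n^2)$ steps.

**Corollary 3.** *Suppose that the first $n$ terms of two infinite exchangeable real sequences have the same joint law. Let $S_j$ and $S'_j$ be their partial sums, with $S_0=S'_0=0$. Then, for every $L\ge1$,*

$$d_K\Bigl(\max_{0\le j\le L}S_j,\ \max_{0\le j\le L}S'_j\Bigr)\le C\Bigl(\frac L{n^2}\Bigr)^{1/28}.$$

*For every $L\ge2n^2$ there are two such sequences for which the distance is at least $C^{-1}$.*

*Proof.* By de Finetti's theorem, both sequences are mixtures of i.i.d. sequences. Apply Proposition 2 with blocks of one step and $\ell=L$, choosing $\epsilon$ so that the degree bound equals $n$. If $\epsilon\ge1$ there is nothing to prove. Otherwise, the two mixtures of the output law coincide, because they depend only on the law of $n$ terms. Each is within $\epsilon$ of the law of the corresponding maximum. The last statement follows from the construction in Theorem 3 with $D=n$. □

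## 6. Conclusions

Records of length $T$ from $N$ different Lévy risk processes, each sampled $n$ times, allow uniformly consistent estimation of the population's ruin probabilities up to horizons $o(T\min(n,\log N))$. This holds without any restriction on the processes, and the order of the horizon cannot be improved. About $\log N$ observations per record are needed to reach the longest horizon, and more frequent sampling does not change its order.

The exact rate over all populations remains open. We have only placed it between $C^{-1}e^{-C\Lambda}$ and $C\Lambda^{-1/32}$, and our exponential upper bound needs Assumption R(A). The constants have not been optimized, and the numerical performance of the estimators has not been studied.

## Appendix A. Proof of Lemma 2

*(a)* This is amplitude estimation (Brassard et al. (2002)). In (2.4) take $\zeta=1-2\cdot\mathbf 1_A$, where $A=\{(z,v):v\le f(z)\}$ has measure $Ff$. On the span of $\mathbf 1_A$ and $\mathbf 1_{A^c}$, the operator $\mathcal U$ is a product of two reflections. It is therefore a rotation, and the cosine of its angle is $\langle\mathcal U1\rangle=1-2Ff$. Hence $|\sin(\alpha/2)|=\sqrt{Ff}$ for $\rho$-almost every $\alpha$. This also holds when $Ff\in\{0,1\}$, since then $\mathcal U1=\pm1$. Output $|\sin((\alpha+\xi)/2)|$. By (2.5), degree $\lceil\pi r/\epsilon\rceil$ suffices.

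The other two experiments are recursive. For $r\le1$ they output 0 and have degree 0. For $r>1$ they first call themselves with parameters $(r/8,\epsilon/2)$, and then use further degree at most $C'r\epsilon^{-2}$. Since $(r/8)(\epsilon/2)^{-2}=r\epsilon^{-2}/2$, the total degree is at most $2C'r\epsilon^{-2}$.

*(b)* The choice of $\zeta$ below is due to Kothari and O'Donnell (2023). For $r\le1$ the output 0 is accurate enough. Let $r>1$, and let $v_0\in[-1,1]$ be the output of the recursive call. With probability at least $1-\epsilon/2$ we have $|v_0-Ff|\le8/r$. Assume this, and put

$$\eta=\epsilon/128,\qquad y=\eta(f-v_0),\qquad\mu=Fy,\qquad\zeta=\frac{1-iy}{1+iy}.$$

Then $Fy^2\le4\eta^2$ and $|\mu|\le8\eta/r$. Directly from (2.4),

$$(\mathcal U-I)(1+iy)=-2i\mu.$$

Project this identity onto the closed span of $\{\mathcal U^j1:j\in\mathbb Z\}$, which the spectral theorem identifies with $L_2(\rho)$. If $\tilde y$ is the image of $iy$, then

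$$(e^{i\alpha}-1)\bigl(1+\tilde y(\alpha)\bigr)=-2i\mu\quad\rho\text{-a.e.},\qquad\int|\tilde y|^2d\rho\le4\eta^2.$$

By Markov's inequality, $|\tilde y(\alpha)|\le1/32$ except with probability at most $4096\eta^2\le\epsilon/4$. On this event, either $\alpha=\mu=0$, or $\alpha\ne0$ and

$$1+\tilde y(\alpha)=i\mu-\mu\cot(\alpha/2).$$

In the second case, taking real parts gives $|1+\mu\cot(\alpha/2)|\le1/32$. In both cases,

$$|\tan(\alpha/2)+\mu|\le\frac{|\mu|}{31}\le\frac{8\eta}{31r}.$$

Make a phase measurement of degree $\lceil8\pi r/(\eta\epsilon)\rceil$. By (2.5), $|\xi|\le\eta/(2r)$ except with probability at most $\epsilon/4$. Both $\alpha$ and $\alpha+\xi$ then lie in $[-1,1]$, where $\tan(\cdot/2)$ is 1-Lipschitz. Since $Ff=v_0+\mu/\eta$, the number

$$v_0-\eta^{-1}\tan\bigl((\alpha+\xi)/2\bigr)$$

is within $1/r$ of $Ff$. Output its projection onto $[-1,1]$.

*(c)* We follow the idea of Dürr and Høyer (1996) and Hamoudi (2021). We first show that $F(f>a)\le r^{-2}$ with probability at least $1-\epsilon$. This is trivial for $r\le1$.

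Let $r>1$. With probability at least $1-\epsilon/2$, the recursive call returns $a$ with $F(f>a)\le64r^{-2}$. Put $J=\lceil\log_2(256/\epsilon)\rceil$ and $k=\lceil r\sqrt{4J/\epsilon}\,\rceil$. Repeat the following step $J$ times: search in $\{f>a\}$ with degree $k$, and replace $a$ by $f(z)$ if a block $z$ is returned. The added degree is $Jk\le C'r\epsilon^{-2}$.

The quantity $F(f>a)$ never increases. By (2.3), the probability that some search fails while $F(f>a)>r^{-2}$ is at most $Jr^2/k^2\le\epsilon/4$. Given that a search succeeds, the expected new value of $F(f>a)$ is at most half the old one. By Markov's inequality, the probability that all searches succeed and the final value exceeds $r^{-2}$ is at most $64\cdot2^{-J}\le\epsilon/4$. This proves the first bound.

For the second bound, let $\bar k=2C'r\epsilon^{-2}$, $\beta=\epsilon/\bar k^2$ and $B=\{z:F(f\ge f(z))<\beta\}$. Then $F(B)\le\beta$. By (2.3), any search of degree $k$ returns a block in $B$ with probability at most $k^2\beta$. The degrees of all the searches sum to at most $\bar k$, so the probability that a block in $B$ is ever returned is at most $\bar k^2\beta=\epsilon$. Outside this event $F(f\ge a)\ge\beta$. Replacing $\epsilon$ by $\epsilon/2$ gives (c). □

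## Appendix B. Useful inequalities and an identity

Let $x,x',x_1,x_2,\ldots$ be i.i.d. real random variables, and put $\Sigma_L=x_1+\cdots+x_L$.

**Concentration inequality** (Esseen (1968)). For $0<a\le\lambda$,

$$\sup_y\mathbb P(y\le\Sigma_L\le y+\lambda)\le\frac{C\lambda}{\sqrt{L\,\mathbb E\min((x-x')^2,a^2)}}. \tag{B.1}$$

**Mean central limit theorem** (see Goldstein (2010)). If $x$ has mean $\mu$ and variance $\sigma^2>0$, there is a coupling of $\Sigma_L$ with a standard normal variable $\gamma$ such that

$$\mathbb E\bigl|\Sigma_L-L\mu-\sigma\sqrt L\,\gamma\bigr|\le C\,\frac{\mathbb E|x-\mu|^3}{\sigma^2}. \tag{B.2}$$

If $\sigma=0$, the left side vanishes.

**Spitzer's identity.** For a random walk or a Lévy process, and $0<t\in\mathbb T$,

$$M_t\overset d=Y_V^++M'_{t-V}. \tag{B.3}$$

Here $V$ is uniform on $\mathbb T\cap(0,t]$, $M'$ is a copy of $M$, and $V$, $Y$, $M'$ are independent. For $\Delta>0$ this follows by differentiating, with respect to $y$, the formula of Spitzer (1956),

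$$\sum_{j\ge0}y^j\,\mathbb Ee^{i\omega M_{j\Delta}}=\exp\Bigl(\sum_{j\ge1}\frac{y^j}j\,\mathbb Ee^{i\omega Y_{j\Delta}^+}\Bigr),\qquad|y|<1.$$

The case $\Delta=0$ follows by taking limits along the grids of mesh $2^{-j}t$.

**Le Cam's inequality.** Let the data have law $\mathbb P_0$ or $\mathbb P_1$, with real targets $\psi_0$ and $\psi_1$. Then every estimator $\tilde\psi$ satisfies

$$\max_{i=0,1}\mathbb E_i|\tilde\psi-\psi_i|\ge\frac{|\psi_0-\psi_1|}2\Bigl(1-\sup_B|\mathbb P_0(B)-\mathbb P_1(B)|\Bigr). \tag{B.4}$$

## References

[1] Albrecher, H., Constantinescu, C., Loisel, S. (2011). Explicit ruin formulas for models with dependence among risks. *Insurance: Mathematics and Economics* **48**, 265-270.

[2] Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R. (2001). Quantum lower bounds by polynomials. *Journal of the ACM* **48**, 778-797.

[3] Borwein, P., Erdélyi, T., Kós, G. (1999). Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society* **79**, 22-46.

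[4] Brassard, G., Høyer, P., Mosca, M., Tapp, A. (2002). Quantum amplitude amplification and estimation. *Contemporary Mathematics* **305**, 53-74.

[5] Bühlmann, H. (1967). Experience rating and credibility. *ASTIN Bulletin* **4**, 199-207.

[6] Comte, F., Duval, C., Genon-Catalot, V., Kappus, J. (2015). Estimation of the jump size density in a mixed compound Poisson process. *Scandinavian Journal of Statistics* **42**, 1023-1044.

[7] Dürr, C., Høyer, P. (1996). A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.

[8] Eriksson, E. (2026). The unseen species problem revisited. arXiv:2602.08769.

[9] Esseen, C.G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **9**, 290-308.

[10] Fathallah, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.

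[11] Frees, E.W. (1986). Nonparametric estimation of the probability of ruin. *ASTIN Bulletin* **16**, 81-90.

[12] Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *The Annals of Probability* **38**, 1672-1689.

[13] González Cázares, J., Mijatović, A., Uribe Bravo, G. (2022). Geometrically convergent simulation of the extrema of Lévy processes. *Mathematics of Operations Research* **47**, 1141-1168.

[14] Good, I.J., Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43**, 45-63.

[15] Hamoudi, Y. (2021). Quantum sub-Gaussian mean estimator. *Proceedings of the 29th European Symposium on Algorithms*.

[16] Hipp, C. (1989). Estimators and bootstrap confidence intervals for ruin probabilities. *ASTIN Bulletin* **19**, 57-70.

[17] Kolmogorov, A.N. (1956). Two uniform limit theorems for sums of independent random variables. *Theory of Probability and Its Applications* **1**, 384-394.

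[18] Kothari, R., O'Donnell, R. (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 1186-1215.

[19] Orlitsky, A., Suresh, A.T., Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* **113**, 13283-13288.

[20] Pitts, S.M. (1994). Nonparametric estimation of compound distributions with applications in insurance. *Annals of the Institute of Statistical Mathematics* **46**, 537-555.

[21] Polyanskiy, Y., Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[22] Shimizu, Y. (2021). Confidence intervals of ruin probability under Lévy surplus. arXiv:2112.07405.

[23] Shimizu, Y., Zhang, Z. (2017). Estimating Gerber–Shiu functions from discretely observed Lévy driven surplus. *Insurance: Mathematics and Economics* **74**, 84-98.

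[24] Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* **82**, 323-339.

[25] Tian, K., Kong, W., Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* **30**.

[26] Valiant, G., Valiant, P. (2016). Instance optimal learning of discrete distributions. *Proceedings of the 48th ACM Symposium on Theory of Computing*, 142-155.

[27] Vinayak, R.K., Kong, W., Valiant, G., Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*, 6448-6457.

[28] Zhang, Z., Yang, H. (2013). Nonparametric estimate of the ruin probability in a pure-jump Lévy risk model. *Insurance: Mathematics and Economics* **53**, 24-35.

[29] Zhang, Z., Yang, H. (2014). Nonparametric estimation for the ruin probability in a Lévy risk model under low-frequency observation. *Insurance: Mathematics and Economics* **59**, 168-177.
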